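# A Lower Bound on the Sample Size of the Multi-rank Tensor RIP That Is Asymptotically Sharp for Tall Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery guarantee for the $l_1-\alpha l_2$ variant of the Tubal Nuclear Norm rests on a Restricted Isometry Property for tensors of a given multi-rank (tm-RIP). We ask how few measurements any linear design, random or not, needs for this property. For tensors of size $d_1\times d_2\times d_3$ with $d_1\ge d_2$, order $\mathbf r$ and constant $\delta\in(0,1)$, we prove

$$N\ge(1-o(1))\sum_{k=1}^{d_3}\frac{d_1d_2\,r_k}{r_k+\theta^2(d_2-r_k)},\qquad \theta=\frac{\delta}{1+\sqrt{1-\delta^2}},$$

as the smallest nonzero $r_k$ grows, uniformly in $\delta$ and the dimensions. Slice-wise random projections attain the bound when the nonzero ranks satisfy $1\ll r_k\ll d_2\ll d_1$. For arbitrary shapes and ranks we determine the sample size up to an absolute constant, provided that no real Fourier slice has rank exactly one. As a consequence, for $d_3\ge5$ and $\|\mathbf r\|_1\ge2$, any recovery guarantee for this estimator that uses only a bounded number of tm-RIP constants requires $\Omega(d_1d_3\min\{d_2,\|\mathbf r\|_1\})$ measurements.

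## 1 Introduction

Models based on the tensor Singular Value Decomposition (t-SVD) [Kilmer *et al.*, 2013] recover a tensor from few linear measurements by exploiting the low ranks of its Fourier slices. For tubal rank $r$, minimizing the Tubal Nuclear Norm (TNN) succeeds with $O(r(d_1+d_2-r)d_3)$ Gaussian measurements [Lu *et al.*, 2018]. Deterministic guarantees use a Restricted Isometry Property (RIP) [Zhang *et al.*, 2020], which sub-Gaussian designs satisfy with $O(\delta^{-2}r(d_1+d_2)d_3)$ measurements [Zhang *et al.*, 2019], extending the matrix case [Candès and Plan, 2011].

To analyze a non-convex $l_1-\alpha l_2$ variant of TNN, [Wang *et al.*, 2020] introduced the tm-RIP, which keeps a separate rank $r_k$ for each slice. Their Theorem 1 states that $C\delta^{-2}(d_1+d_2+1)\|\mathbf r\|_1$ sub-Gaussian measurements suffice for it. Their Theorem 2 derives stable recovery from two tm-RIP constants.

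These sample sizes are upper bounds, and counting degrees of freedom does not show how far they can be lowered. The count ignores $\delta$ and the leading constant, and it does not say whether a well-chosen design can save measurements by mixing slices. For sparse vectors, the second-moment method of [Welch, 1974] gives the order $\delta^{-2}$ [Foucart and Rauhut, 2013, Ch. 6], and further converse bounds appear in [Sarvotham and Baraniuk, 2011]. Closest to our question, [Haikin *et al.*, 2018] show that the moments of orders two to four of a random subframe are at least those of the limiting law for a random projection. However, the RIP concerns the edges of the spectrum, which a few moments do not determine.

To close this gap, we state in §3 a lower bound for all linear designs and all $\delta$. It is proved in §4 by evaluating a polynomial inverse of the design at non-Boolean points. The designs in §5 show that it is asymptotically exact for tall slices whose ranks are large but much smaller than $d_2$. In §6 we show that guarantees built on a bounded number of tm-RIP constants can lose a factor of order $d_3$, whatever the design.

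## 2 Notations and Preliminaries on t-SVD

Transposing all frontal slices if necessary, we assume $d_1\ge d_2$. Table 1 collects the notation.

Table 1: Notation

| Notation | Description |
|---|---|
| $\widetilde{\mathcal T}^{(k)}$ | $k$th frontal slice of the DFT of $\mathcal T$ along the third mode |
| $\overline{\mathbf T}$ | block-diagonal matrix with blocks $\widetilde{\mathcal T}^{(1)},\dots,\widetilde{\mathcal T}^{(d_3)}$ |
| $\mathfrak X$ | a design, i.e., a linear map $\mathbb R^{d_1\times d_2\times d_3}\to\mathbb R^N$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\theta$ | $\delta/(1+\sqrt{1-\delta^2})$, so that $\delta=2\theta/(1+\theta^2)$ and $\delta/2\le\theta\le\delta$ |

The multi-rank of $\mathcal T$ is the vector of ranks of the $\widetilde{\mathcal T}^{(k)}$. The first Fourier slice is real, and so is slice $d_3/2+1$ when $d_3$ is even. We call these the *real slices*. The others form conjugate pairs. An *order* is a vector $\mathbf r\in\{0,\dots,d_2\}^{d_3}$ with equal entries on each pair. Entries above $d_2$ are read as $d_2$.

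**Definition 1** (tm-RIP [Wang *et al.*, 2020])**.** *The constant $\delta^{\mathfrak X}_{\mathbf r}$ is the smallest $\delta\ge0$ such that*

$$(1-\delta)\|\mathcal T\|_{\rm F}^2\le\|\mathfrak X(\mathcal T)\|^2\le(1+\delta)\|\mathcal T\|_{\rm F}^2 \tag{1}$$

*for all $\mathcal T$ of multi-rank $\mathbf r$. The design has the tm-RIP of order $\mathbf r$ if $\delta^{\mathfrak X}_{\mathbf r}<1$.*

By continuity, Eq. (1) then holds for every multi-rank at most $\mathbf r$.

**Definition 2** ([Wang *et al.*, 2020])**.** *The $\circledast-\alpha$F metric is $\|\mathcal T\|_{\alpha,\circledast-{\rm F}}:=(\|\overline{\mathbf T}\|_*-\alpha\|\overline{\mathbf T}\|_{\rm F})/d_3$.*

The case $\alpha=0$ is TNN. The noiseless estimator minimizes this metric subject to $\mathfrak X(\mathcal L)=\mathfrak X(\mathcal L^*)$.

We work in Fourier coordinates. Keep the real slices, with $\nu_k=1$, and one slice from each pair, with $\nu_k=2$. Scaling slice $k$ by $\sqrt{\nu_k/d_3}$ identifies the tensor space isometrically with a direct sum of real and complex matrix spaces. A design becomes a real matrix $\mathbf A$ with $N$ rows.

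Each column of a kept slice $k$ is a *block* of $\nu_kd_1$ real coordinates. A set $S$ of blocks is *admissible* if it has at most $r_k$ blocks in each slice $k$. Write $\mathbf A_S$ for the corresponding columns of $\mathbf A$ and $\dim S$ for their number. If $\delta^{\mathfrak X}_{\mathbf r}\le\delta<1$, then

$$\|\mathbf A_S^\top\mathbf A_S-\mathbf I\|\le\delta\ \text{ for all admissible }S,\qquad\text{and hence}\qquad N\ge d_1\|\mathbf r\|_1. \tag{2}$$

## 3 Main Results

### 3.1 Sample Size of the tm-RIP

**Definition 3.** *For $\delta\in(0,1)$, let $N^*(\mathbf r,\delta)$ be the least $N$ for which some design has $\delta^{\mathfrak X}_{\mathbf r}\le\delta$. Define*

$$f(\gamma):=\frac{\gamma}{\gamma+\theta^2(1-\gamma)},\qquad M(\mathbf r,\delta):=d_1d_2\sum_{k=1}^{d_3}f(r_k/d_2).$$

Our main theorem compares these two quantities.

**Theorem 1** (Large ranks)**.** *For every $\varepsilon\in(0,1)$ there is $r_0$, depending only on $\varepsilon$, such that the following hold for all $d_1\ge d_2$, all $d_3$ and all $\delta\in(0,1)$.*

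*(i) If every nonzero $r_k$ is at least $r_0$, then*

$$N^*(\mathbf r,\delta)\ge(1-\varepsilon)M(\mathbf r,\delta).$$

*(ii) If in addition every $r_k$ is at most $d_2/r_0$, then*

$$N^*(\mathbf r,\delta)\le(1+\varepsilon)\big(1+\sqrt{d_2/d_1}\big)^2M(\mathbf r,\delta),$$

*and this is achieved by a design that measures each kept slice separately.*

**Remark 1.** *When the nonzero ranks satisfy $1\ll r_k\ll d_2\ll d_1$, Theorem 1 gives $N^*=(1+o(1))M$, so mixing slices saves nothing to leading order. If also $r_k\ll\delta^2d_2$, then*

$$N^*(\mathbf r,\delta)=(1+o(1))\,\big(1+\sqrt{1-\delta^2}\big)^2\,\delta^{-2}d_1\|\mathbf r\|_1.$$

*In particular, no family of designs allows a constant $C<4$ in Theorem 1 of [Wang* et al.*, 2020]. For square slices, the bounds (i) and (ii) differ by a factor of about four.*

**Remark 2.** *The fraction $f(\gamma)$ is the sampling ratio at which the two edges of the MANOVA law [Wachter, 1980] have ratio $(1+\delta)/(1-\delta)$. This law describes a random projection compressed to a subspace of relative dimension $\gamma$.*

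Small ranks can be included at the price of a constant factor.

**Theorem 2** (All ranks)**.** *For all $d_1\ge d_2$, $d_3$, $\mathbf r$ and $\delta\in(0,1)$,*

$$\frac{d_1}{432}\,{\sum_k}'\min\{d_2,r_k/\delta^2\}\ \le\ N^*(\mathbf r,\delta)\ \le\ 101\,d_1\sum_{k}\min\{d_2,r_k/\delta^2\},$$

*where $k$ runs over $1,\dots,d_3$ and the primed sum omits the real slices with $r_k=1$.*

**Remark 3.** *The omission concerns at most two slices, and the classical Hurwitz–Radon construction shows that it is necessary. Let $d_3=1$ and $d_1=2^{d_2}$, and take $d_2$ anticommuting symmetric orthogonal matrices $\mathbf H_j$ of size $d_1$. The map $\mathbf T\mapsto\sum_j\mathbf H_j\mathbf T\mathbf e_j$ uses $d_1$ measurements and preserves the norm of every rank-one matrix.*

### 3.2 Sample Size of RIP-based Guarantees

Theorem 2 of [Wang *et al.*, 2020] assumes the tm-RIP of orders $2\mathbf r+\mathbf s$ and $2\mathbf s$, where $\mathbf s=(s,\dots,s)$, together with

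$$1-\delta^{\mathfrak X}_{2\mathbf r+\mathbf s}-\frac{\sqrt{4\|\mathbf r\|_1+2\alpha^2d_3}}{\sqrt s-\alpha}\big(\delta^{\mathfrak X}_{2\mathbf r+\mathbf s}+\delta^{\mathfrak X}_{2\mathbf s}\big)>0. \tag{3}$$

We read this with $\sqrt s>\alpha$, so that the denominator is positive.

**Corollary 1.** *For $\mathbf r\ne\mathbf 0$ and $\alpha\ge0$, the least $N$ for which some design and some $s$ satisfy this hypothesis is, up to absolute constants,*

$$d_1d_3\min\{d_2,\ \|\mathbf r\|_1+\alpha^2d_3\}.$$

The next theorem shows that the product $d_3\|\mathbf r\|_1$ cannot be removed by changing the orders, the thresholds or the metric.

**Theorem 3** (Limit of RIP-based guarantees)**.** *Let $d_3\ge5$ and $\|\mathbf r\|_1\ge2$. Let $\varphi(\mathcal L)$ be any function of the multiset of singular values of $\overline{\mathbf L}$, such as the $\circledast-\alpha$F metric. Fix orders $\mathbf t_1,\dots,\mathbf t_m$ and numbers $\delta_1,\dots,\delta_m\in(0,1)$. Suppose that for every design with*

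$$\delta^{\mathfrak X}_{\mathbf t_j}\le\delta_j,\qquad j=1,\dots,m, \tag{4}$$

*every $\mathcal L^*$ of multi-rank at most $\mathbf r$ is the unique minimizer of $\varphi$ subject to $\mathfrak X(\mathcal L)=\mathfrak X(\mathcal L^*)$. Then every design satisfying Eq. (4) has*

$$N\ge\frac cm\,d_1d_3\min\{d_2,\|\mathbf r\|_1\},$$

*where $c>0$ is an absolute constant.*

**Remark 4.** *Let all slices have rank $r$ and let $m$ be bounded. The degrees of freedom are of order $rd_1d_3$, while such a guarantee costs at least of order $\min\{rd_1d_3^2,\ d_1d_2d_3\}$. Once $rd_3\ge d_2$, this is a constant fraction of all entries. The same applies to guarantees based on the tubal-rank RIP, which is the tm-RIP of a constant order.*

## 4 Lower Bounds

### 4.1 An Extrapolation Lemma

The key step shows that if small random sets of blocks are well conditioned, then much larger random sets are almost linearly independent. It uses the Chebyshev residual polynomial of iterative linear solvers [Saad, 2003]. Arguing through a low-degree approximation follows the spirit of the polynomial method [Nisan and Szegedy, 1994].

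**Lemma 1.** *Let the columns of a real matrix $\mathbf A$ with $N$ rows be partitioned into blocks of sizes $b_i$, $i\in I$. Let $\ell\ge1$, and let $S\subseteq I$ be a random set whose indicators are $2\ell$-wise independent with means $p_i\in(0,1)$. Suppose that $\|\mathbf A_S^\top\mathbf A_S-\mathbf I\|\le\delta$ almost surely. Then for every $\lambda\ge1$,*

$$N\ge\big(1-4(\lambda\theta^2)^\ell\big)\sum_ib_ip_i',\qquad p_i':=\frac{\lambda p_i}{1+(\lambda-1)p_i}.$$

*Proof.* **Step 1: a polynomial inverse.** Let $T_\ell$ be the Chebyshev polynomial and put

$$q(t)=\frac{T_\ell((1-t)/\delta)}{T_\ell(1/\delta)}.$$

Then $q(0)=1$. Since $T_\ell(1/\delta)=(\theta^\ell+\theta^{-\ell})/2$, we have $|q|\le2\theta^\ell$ on $[1-\delta,1+\delta]$.

Write $1-q(t)=\sum_{s=1}^\ell c_st^s$ and $\mathbf Q=\mathbf A^\top\mathbf A$. For $\mathbf x\in\{0,1\}^I$, let $\mathbf D_{\mathbf x}$ be the diagonal matrix equal to $x_i$ on block $i$, and define

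$$\mathbf B(\mathbf x)=\sum_{s=1}^\ell c_s(\mathbf Q\mathbf D_{\mathbf x})^{s-1}\mathbf A^\top .$$

Using $x_i^2=x_i$, write $\mathbf B$ as a multilinear polynomial of degree at most $\ell-1$. This form defines $\mathbf B$ on all of $\mathbb R^I$. Put $\mathbf R(\mathbf x)=\mathbf I-\mathbf B(\mathbf x)\mathbf A$. When $\mathbf x$ is the indicator of $S$, the $S\times S$ submatrix of $\mathbf R(\mathbf x)$ is $q(\mathbf A_S^\top\mathbf A_S)$.

Let $\mathbf E_{ij}$ be block $(i,j)$ of $\mathbf R$ with $x_i$ and $x_j$ set to $1$. It is a multilinear polynomial of degree at most $\ell-1$ in the remaining variables. For the indicator $\mathbf x$ of the random set $S$, the bound on $q$ gives

$$x_i\sum_jx_j\|\mathbf E_{ij}(\mathbf x)\|_{\rm F}^2\le4\theta^{2\ell}b_i\,x_i .$$

The left side has degree at most $2\ell$. Its expectation is therefore unchanged if the $x_j$ are made fully independent, which we assume from now on. Taking expectations and dividing by $p_i$ yields

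$$\mathbb E\|\mathbf E_{ii}(\mathbf x)\|_{\rm F}^2+\sum_{j\ne i}p_j\,\mathbb E\|\mathbf E_{ij}(\mathbf x)\|_{\rm F}^2\le4\theta^{2\ell}b_i. \tag{5}$$

**Step 2: non-Boolean inputs.** Let the $z_i$ be independent, with $z_i=1$ with probability $p_i'$ and $z_i=-(\lambda-1)p_i$ otherwise. Direct calculation gives

$$\mathbb Ez_i=p_i=\mathbb Ex_i,\qquad \operatorname{Var}z_i=\lambda p_i(1-p_i)=\lambda\operatorname{Var}x_i .$$

Expand $\mathbf E_{ij}(\mathbf x)=\sum_{|J|<\ell}\mathbf C_J\prod_{h\in J}(x_h-p_h)$. These products are orthogonal under both distributions, so

$$\mathbb E\|\mathbf E_{ij}(\mathbf z)\|_{\rm F}^2=\sum_J\lambda^{|J|}\|\mathbf C_J\|_{\rm F}^2\prod_{h\in J}p_h(1-p_h)\le\lambda^{\ell-1}\,\mathbb E\|\mathbf E_{ij}(\mathbf x)\|_{\rm F}^2. \tag{6}$$

**Step 3: counting dimensions.** Let $S'=\{i:z_i=1\}$. The $S'\times S'$ submatrix of $\mathbf R(\mathbf z)$ has blocks $\mathbf E_{ij}(\mathbf z)$. It acts as the identity on the kernel of $\mathbf A_{S'}$, whose dimension is at least $\dim S'-N$. Hence

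$$\dim S'-N\le\sum_{i,j\in S'}\|\mathbf E_{ij}(\mathbf z)\|_{\rm F}^2 .$$

Take expectations, recalling that $\mathbf E_{ij}$ does not involve $z_i$ or $z_j$. Eqs. (5) and (6), together with $p_j'\le\lambda p_j$, give

$$\sum_ib_ip_i'-N\le\sum_ip_i'\Big(\mathbb E\|\mathbf E_{ii}(\mathbf z)\|_{\rm F}^2+\sum_{j\ne i}p_j'\,\mathbb E\|\mathbf E_{ij}(\mathbf z)\|_{\rm F}^2\Big)\le4(\lambda\theta^2)^\ell\sum_ib_ip_i'.\qquad\square$$

### 4.2 From Blocks to Tensors

If blocks were sampled fully independently, some slice would exceed its rank when $d_3$ is large. Limited independence avoids this. For $p=1/2$, such distributions are constructed in [Boppana *et al.*, 2019]. We need a version for general $p$.

**Lemma 2.** *For $\eta\in(0,1/2]$ and an integer $t\ge1$, there is $r_0$ with the following property. Whenever $r_0\le r\le d$, some random subset of $\{1,\dots,d\}$ always has at most $r$ elements and has $t$-wise independent indicators with mean $p=(1-\eta)r/d$.*

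*Proof.* Let $\mu$ be the binomial distribution with parameters $d$ and $p$, and let $u=\lfloor(d+1)p\rfloor$ be its mode. For large $r$ we have $t\le u\le r$.

Let $L_0,\dots,L_t$ be the Lagrange basis polynomials for the nodes $u,u-1,\dots,u-t$. Define $\mu'$ by restricting $\mu$ to $\{0,\dots,r\}$ and adding the signed mass $\sum_{n>r}\mu(n)L_j(n)$ at $u-j$ for each $j$. Then $\mu'$ and $\mu$ agree on all polynomials of degree at most $t$.

We check that $\mu'\ge0$. For $n>r$ we have $|L_j(n)|\le n^t$. For large $r$, the function $n^t(1+\eta)^{-n}$ decreases on $n\ge r$, so

$$\sum_{n>r}\mu(n)n^t\le r^t(1+\eta)^{-r}(1+\eta p)^d\le r^te^{-\eta^2r/2}. \tag{7}$$

For large $r$ it follows that $\mu(\{0,\dots,r\})\ge1/2$, and hence $\mu(u)\ge1/(2r+2)$. Moreover,

$$\frac{\mu(n-1)}{\mu(n)}=\frac{n(1-p)}{(d-n+1)p}\ge\frac\eta r\qquad(1\le n\le d).$$

Each node thus has $\mu$-mass at least $(\eta/r)^t/(2r+2)$. This exceeds the right side of Eq. (7) once $r\ge r_0(\eta,t)$.

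Now draw $n$ from $\mu'$ and choose a uniform $n$-element subset. A fixed set of $j\le t$ elements is contained in it with probability $\mathbb E\binom nj/\binom dj$. This is the expectation of a polynomial of degree $j$, so it equals its value $p^j$ under $\mu$. $\square$

The two lemmas give the main lower bound.

*Proof of Theorem 1(i).* Put $\eta=\varepsilon/3$. Since $f(\gamma)\le\gamma/\theta^2$, Eq. (2) gives $N\ge\theta^2M$. This settles the case $\theta^2>1-\eta$.

Otherwise, set $\lambda=(1-\eta)/\theta^2\ge1$ and $\ell=\lceil\eta^{-1}\log(4/\eta)\rceil$, so that $4(\lambda\theta^2)^\ell\le\eta$. Discard the slices with $r_k=0$. In each remaining kept slice, independently, apply Lemma 2 with $t=2\ell$, $r=r_k$ and $d=d_2$. The required $r_0$ depends only on $\varepsilon$.

The union of the resulting sets is always admissible, and its indicators are $2\ell$-wise independent. By Eq. (2), Lemma 1 applies. A block in slice $k$ has $p_i=(1-\eta)\gamma$ with $\gamma=r_k/d_2$, so

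$$p_i'\ge\frac{(1-\eta)^2\theta^{-2}\gamma}{1+(\theta^{-2}-1)\gamma}=(1-\eta)^2f(\gamma).$$

Summing over the blocks gives $N\ge(1-\eta)^3M\ge(1-\varepsilon)M$. $\square$

### 4.3 Small Ranks

For small ranks we use a weighted form of the second-moment argument of [Welch, 1974]. Complex slices of rank one need an extra polarization step.

*Proof of the lower bound in Theorem 2.* Replace $r_k$ by $0$ on the omitted slices. For $\delta>1/2$ the claim follows from Eq. (2), so assume $\delta\le1/2$.

Let $\mathbf J$ multiply the kept slices with $r_k=1$, which are now all complex, by $\sqrt{-1}$, and fix the other slices. It preserves norms and multi-ranks. Put

$$\mathbf Q=\frac14\sum_{s=0}^3\mathbf J^{-s}\mathbf A^\top\mathbf A\mathbf J^s,\qquad\mathbf E=\mathbf Q-\mathbf I.$$

Then $\mathbf Q\succeq0$, $\operatorname{rank}\mathbf Q\le4N$, and $|\langle\mathbf x,\mathbf E\mathbf x\rangle|\le\delta\|\mathbf x\|^2$ for all $\mathbf x$ of multi-rank at most $\mathbf r$. Since $\mathbf E$ commutes with $\mathbf J^2$, it does not couple the slices with $r_k=1$ to the others.

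Let $h_k=r_k$ if $r_k\le1$ and $h_k=\lfloor r_k/2\rfloor$ otherwise, so that $h_k\ge r_k/3$. We claim that

$$\|\mathbf E_{S,S'}\|\le2\delta \tag{8}$$

whenever $S$ and $S'$ each have at most $h_k$ blocks in every slice $k$. On the slices with $r_k\ge2$ this holds because $S\cup S'$ is admissible there.

On the slices with $r_k=1$, consider unit vectors $\mathbf x=(\mathbf u_k\mathbf e_{j_k}^\top)_k$ and $\mathbf y=(\mathbf v_k\mathbf e_{j'_k}^\top)_k$. Put $\mathbf x'=(\mathbf u_k\mathbf e_{j'_k}^\top)_k$ and $\mathbf y'=(\mathbf v_k\mathbf e_{j_k}^\top)_k$. Let $\zeta$ be a uniform sign and $\omega$ an independent uniform fourth root of unity. Every slice of

$$\mathbf z=\big((\mathbf u_k+\omega\mathbf v_k)(\mathbf e_{j_k}+\zeta\bar\omega\,\mathbf e_{j'_k})^\top\big)_k=(\mathbf x+\omega\mathbf y')+\zeta(\mathbf y+\bar\omega\mathbf x')$$

has rank at most one. Since $\mathbf E$ commutes with $\mathbf J$ and $\mathbb E\omega=\mathbb E\omega^2=0$, we have

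$$\mathbb E\,\zeta\langle\mathbf z,\mathbf E\mathbf z\rangle=2\langle\mathbf x,\mathbf E\mathbf y\rangle,\qquad\mathbb E\|\mathbf z\|^2=4.$$

Thus $|\langle\mathbf x,\mathbf E\mathbf y\rangle|\le2\delta$, which proves Eq. (8).

Now choose $h_k$ uniform blocks in each slice, and thin them at random so that each block is included with probability $\min\{h_k/d_2,\delta^2\}$. Let $S,S'$ be independent copies of this set. Let $\boldsymbol\Gamma$ be the diagonal matrix of the inclusion probabilities of all coordinates. Eq. (8) gives

$$\|\boldsymbol\Gamma^{1/2}\mathbf E\boldsymbol\Gamma^{1/2}\|_{\rm F}^2=\mathbb E\|\mathbf E_{S,S'}\|_{\rm F}^2\le4\delta^2\operatorname{tr}\boldsymbol\Gamma .$$

Also $\|\boldsymbol\Gamma\|_{\rm F}^2\le\delta^2\operatorname{tr}\boldsymbol\Gamma$. Hence $\mathbf W=\boldsymbol\Gamma^{1/2}\mathbf Q\boldsymbol\Gamma^{1/2}$ satisfies $\|\mathbf W\|_{\rm F}^2\le9\delta^2\operatorname{tr}\boldsymbol\Gamma$ and $\operatorname{tr}\mathbf W\ge\frac12\operatorname{tr}\boldsymbol\Gamma$. If $\boldsymbol\Gamma=\mathbf 0$ there is nothing to prove. Otherwise,

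$$4N\ge\frac{(\operatorname{tr}\mathbf W)^2}{\|\mathbf W\|_{\rm F}^2}\ge\frac{\operatorname{tr}\boldsymbol\Gamma}{36\,\delta^2}\ge\frac{d_1}{108}\,{\sum_k}'\min\{d_2,r_k/\delta^2\}.\qquad\square$$

## 5 Matching Designs

Squared norms add over the kept slices, so it suffices to construct a design for each slice with $r_k>0$. We use the following normalization. If $s_-\le\|\mathbf A\mathbf x\|\le s_+$ on a set of unit vectors and

$$\frac{s_+-s_-}{s_++s_-}\le\theta, \tag{9}$$

then a multiple of $\mathbf A$ satisfies Eq. (1) on that set.

### 5.1 Gaussian Designs

Let $w(T)=\mathbb E\sup_{\mathbf x\in T}\langle\mathbf g,\mathbf x\rangle$ denote the Gaussian width. Let $a_N>\sqrt N-1$ be the expected length of a standard Gaussian vector in $\mathbb R^N$.

**Lemma 3** ([Gordon, 1988], with Gaussian concentration)**.** *Let $T$ be a closed set of unit vectors in $\mathbb R^n$ and let $\mathbf G\in\mathbb R^{N\times n}$ be standard Gaussian. Each of the events*

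$$\min_{\mathbf x\in T}\|\mathbf G\mathbf x\|\ge a_N-w(T)-2,\qquad\max_{\mathbf x\in T}\|\mathbf G\mathbf x\|\le a_N+w(T)+2$$

*has probability at least $1-e^{-2}$. In particular, if $w(T)\le\sqrt N-3$, a uniformly random subspace of codimension $N$ misses $T$ with at least this probability.*

For one slice, with $\nu=\nu_k$ and $r=r_k$, let $n=\nu d_1d_2$ and let $T$ consist of the unit matrices of rank at most $r$. A standard Gaussian element of this space has expected spectral norm at most $\sqrt\nu(\sqrt{d_1}+\sqrt{d_2})$ [Aubrun and Szarek, 2017, §6.2]. Hence

$$w(T)\le w:=\sqrt{\nu r}\,\big(\sqrt{d_1}+\sqrt{d_2}\big). \tag{10}$$

*Proof of the upper bound in Theorem 2.* By Lemma 3, some matrix with $N$ rows satisfies Eq. (9) on $T$ whenever $\sqrt N\ge1+(w+2)/\theta$. The right side is at most $10\sqrt{\nu rd_1}/\delta$, so at most $101\nu rd_1/\delta^2$ rows are needed. The identity uses $\nu d_1d_2$ rows. Take the cheaper choice in each slice and sum. $\square$

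### 5.2 Random Projections

Attaining the function $f$ calls for orthogonal rows. Restricted minimum singular values of such matrices were studied in [Thrampoulidis and Hassibi, 2015]. We derive the two-sided form that we need from Lemma 3.

**Lemma 4.** *Let $T\subset\mathbb R^n$ be a closed set of unit vectors with $w(T)\le w$, where $w>0$. Let $\gamma<1$ satisfy $\sqrt\gamma\ge w/\sqrt n+3/w$. If $f(\gamma)\le N/n\le1-\gamma$, then some orthogonal projection of rank $N$ satisfies Eq. (9) on $T$.*

*Proof.* Define acute angles by

$$\sin\chi=w/\sqrt n,\qquad\sin\chi'=\sqrt\gamma,\qquad\sin\psi=\sqrt{N/n}.$$

Then $\chi'-\chi\ge3/w$. Since $f(\gamma)\ge\gamma$, we also have $\chi'\le\psi\le\pi/2-\chi'$.

For $0\le\phi\le\pi/2-\chi$, let $T_\phi$ be the set of unit vectors within angle $\phi$ of $T$. Put $c=\cos(\phi+\chi)/\cos\chi\ge0$. If $\mathbf y$ is within angle $\phi$ of $\mathbf x\in T$, then

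$$\|\mathbf y-c\mathbf x\|^2\le1+c^2-2c\cos\phi=\sin^2\phi/\cos^2\chi.$$

Therefore

$$w(T_\phi)\le cw+\sqrt n\,\frac{\sin\phi}{\cos\chi}=\sqrt n\,\sin(\phi+\chi).$$

For $\phi=\psi-\chi'$, concavity of the sine and $\cos\psi\ge\sin\chi$ give

$$w(T_\phi)\le\sqrt N-\sqrt n\,(\chi'-\chi)\cos\psi\le\sqrt N-3 .$$

Let $\mathbf P$ be a uniformly random projection of rank $N$. By Lemma 3, its kernel misses $T_\phi$ with probability at least $1-e^{-2}$. In that case $\|\mathbf P\mathbf x\|\ge\sin(\psi-\chi')$ on $T$.

The same argument for $\mathbf I-\mathbf P$, with $\pi/2-\psi$ in place of $\psi$, gives $\|\mathbf P\mathbf x\|\le\sin(\psi+\chi')$ on $T$ with the same probability. Some $\mathbf P$ thus satisfies both bounds. For these bounds the ratio in Eq. (9) equals $\tan\chi'/\tan\psi$, which is at most $\theta$ exactly when $N/n\ge f(\gamma)$. $\square$

*Proof of Theorem 1(ii).* Take $r_0>16$ and put $\Lambda=(1+\sqrt{d_2/d_1})^2\le4$. In Eq. (10) we have $w^2/n=\Lambda r/d_2$ and $w^2\ge r\sqrt n$. So the condition on $\gamma$ in Lemma 4 holds for

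$$\gamma=\Lambda(1+3/r)^2\,r/d_2\le16/r_0 .$$

Let $N=\lceil nf(\gamma)\rceil$. If $N\le(1-\gamma)n$, use Lemma 4. Otherwise use the identity, which has $n<N/(1-\gamma)$ rows.

The ratio $f(x)/x$ is non-increasing, and $nf(r/d_2)\ge\nu d_1r\ge r_0$. In both cases the number of rows is therefore at most

$$\frac{(1+3/r_0)^2+1/r_0}{1-16/r_0}\;\Lambda\,\nu d_1d_2\,f(r/d_2).$$

The first factor is at most $1+\varepsilon$ for large $r_0$. Summing over the kept slices proves the claim. $\square$

## 6 Limits of RIP-based Guarantees

We first apply Theorem 2 to Eq. (3).

*Proof of Corollary 1.* Put $K=4\|\mathbf r\|_1+2\alpha^2d_3$. If $2s\ge d_2$, the tm-RIP of order $2\mathbf s$ forces $N\ge d_1d_2d_3$. Otherwise Eq. (3) gives $\delta^{\mathfrak X}_{2\mathbf s}<\sqrt{s/K}$. No entry of $2\mathbf s$ equals one, so Theorem 2 gives $N\ge d_1d_3\min\{d_2,2K\}/432$.

Conversely, take $s=\lceil4K\rceil$. Then $\sqrt s-\alpha\ge\sqrt K$ and $2\mathbf r+\mathbf s\le2\mathbf s$, so $\delta^{\mathfrak X}_{2\mathbf s}\le1/4$ implies Eq. (3). By Theorem 2, this can be achieved with $O(d_1d_3\min\{d_2,K\})$ measurements. $\square$

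For Theorem 3 we construct designs that confuse two tensors with the same singular values. For sparse vectors, [Bastounis and Hansen, 2014] gave examples showing that conditions on the RIP in levels must tighten with the number of levels. Here Theorem 2 turns such examples into a bound on the sample size for every choice of orders.

*Proof of Theorem 3.* Put $R=\|\mathbf r\|_1$, and call a conjugate pair $k$ *light* if $2r_k\le R/2$. At most one pair is not light, so there are at least $\lfloor(d_3-1)/2\rfloor-1\ge d_3/6$ light pairs.

Fix a light pair $k$. Since $R-2r_k\ge\max\{2,R/2\}$, we have

$$n:=\min\{d_2,\lfloor(R-2r_k)/2\rfloor\}\ge\min\{d_2,R/6\}.$$

Choose a unit tensor $\mathbf x$ of multi-rank at most $\mathbf r$ that vanishes on pair $k$ and whose Fourier block-diagonal matrix has exactly $2n$ nonzero singular values, all equal. This is possible by filling the other pairs first and then the real slices. Choose a unit tensor $\mathbf z$ supported on pair $k$, with $n$ equal nonzero singular values in each of its two slices. Then $\mathbf x\perp\mathbf z$ and $\varphi(\mathbf x)=\varphi(\mathbf z)$.

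The matrix $\mathbf Q=\mathbf I+\mathbf x\mathbf z^\top+\mathbf z\mathbf x^\top$ is positive semidefinite and annihilates $\mathbf x-\mathbf z$. For the design $\mathbf Q^{1/2}$, the tensor $\mathbf x$ is thus not the unique minimizer. This design must violate Eq. (4).

Let $\mathbf y$ have multi-rank at most $\mathbf t$, and let $\mathbf y_k$ be its component on pair $k$. Then

$$|\langle\mathbf y,(\mathbf Q-\mathbf I)\mathbf y\rangle|=2|\langle\mathbf y,\mathbf x\rangle\langle\mathbf y,\mathbf z\rangle|\le2\|\mathbf y-\mathbf y_k\|\sqrt{t_k/n}\,\|\mathbf y_k\|\le\sqrt{t_k/n}\,\|\mathbf y\|^2 .$$

Since Eq. (4) is violated, some $j$ satisfies $(\mathbf t_j)_k/\delta_j^2>n$.

One index $j$ serves at least $d_3/(6m)$ light pairs in this way. None of their slices is real, so Theorem 2 applied to $(\mathbf t_j,\delta_j)$ gives

$$N\ge\frac{d_1}{432}\cdot\frac{d_3}{3m}\cdot\min\{d_2,R/6\}.\qquad\square$$

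**Remark 5.** *The estimator itself does not need this many measurements, as a standard width argument shows. Suppose $\mathcal L^*$ has multi-rank at most $\mathbf r$ and adding $\mathcal H$ does not increase its $\circledast-\alpha$F metric. Mirsky's inequality gives $\|\overline{\mathbf H}\|_*\le(2\sqrt{\|\mathbf r\|_1}+\alpha)\|\overline{\mathbf H}\|_{\rm F}$. The unit tensors with this property have width at most $(2\sqrt{\|\mathbf r\|_1}+\alpha)(2\sqrt{d_1}+\sqrt{2\log d_3})$. By Lemma 3, some design with $O((\|\mathbf r\|_1+\alpha^2)(d_1+\log d_3))$ measurements recovers all such $\mathcal L^*$ exactly.*

## 7 Conclusion

We proved a lower bound on the sample size of the tm-RIP that holds for all linear designs and all $\delta$ once the nonzero ranks are large. Slice-wise random projections attain it asymptotically when $1\ll r_k\ll d_2\ll d_1$. Apart from real slices of rank one, the optimal sample size is determined up to an absolute constant for all parameters. This also gives the order of the cost of the recovery condition of [Wang *et al.*, 2020]. The exact leading constant for square slices, or for fixed small ranks, is not determined here.

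## References

[Aubrun and Szarek, 2017] G. Aubrun and S. Szarek. *Alice and Bob Meet Banach*. American Mathematical Society, 2017.

[Bastounis and Hansen, 2014] A. Bastounis and A. C. Hansen. On the absence of the RIP in real-world applications of compressed sensing and the RIP in levels. *arXiv:1411.4449*, 2014.

[Boppana *et al.*, 2019] R. Boppana, J. Håstad, C. H. Lee, and E. Viola. Bounded independence versus symmetric tests. *ACM Transactions on Computation Theory*, 11(4), 2019.

[Candès and Plan, 2011] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE TIT*, 57(4):2342–2359, 2011.

[Foucart and Rauhut, 2013] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[Gordon, 1988] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, pages 84–106, 1988.

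[Haikin *et al.*, 2018] M. Haikin, R. Zamir, and M. Gavish. Frame moments and Welch bound with erasures. *arXiv:1801.04548*, 2018.

[Kilmer *et al.*, 2013] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover. Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging. *SIAM Journal on Matrix Analysis and Applications*, 34(1):148–172, 2013.

[Lu *et al.*, 2018] C. Lu, J. Feng, Z. Lin, and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. In *IJCAI*, pages 2504–2510, 2018.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[Saad, 2003] Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, second edition, 2003.

[Sarvotham and Baraniuk, 2011] S. Sarvotham and R. G. Baraniuk. Deterministic bounds for restricted isometry of compressed sensing matrices. *arXiv:1103.3316*, 2011.

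[Thrampoulidis and Hassibi, 2015] C. Thrampoulidis and B. Hassibi. Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values. In *ISIT*, 2015.

[Wachter, 1980] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *The Annals of Statistics*, 8(5):937–957, 1980.

[Wang *et al.*, 2020] A. Wang, G. Zhou, Z. Jin, and Q. Zhao. An L1-L2 variant of tubal nuclear norm for guaranteed tensor recovery. 2020.

[Welch, 1974] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE TIT*, 20(3):397–399, 1974.

[Zhang *et al.*, 2019] F. Zhang, W. Wang, J. Hou, J. Wang, and J. Huang. Tensor restricted isometry property analysis for a large class of random measurement ensembles. *arXiv:1906.01198*, 2019.

[Zhang *et al.*, 2020] F. Zhang, W. Wang, J. Huang, J. Wang, and Y. Wang. RIP-based performance guarantee for low-tubal-rank tensor recovery. *Journal of Computational and Applied Mathematics*, 374:112767, 2020.
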